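# The Delay Cost of Interference in Minimum-Energy Multiflow Transmission over Reciprocal Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $k$ unicast flows in a cooperative multihop wireless network with static channel gains and no peak power limit. Their minimum energy under a deadline of $T$ slots is bounded below by the energy they would need if they did not interfere. Time multiplexing attains this bound in $kT$ slots, and we ask how many slots are really needed to approach it. For reciprocal but otherwise arbitrary gains, a fixed decoding threshold and a fixed $\epsilon>0$, we prove that the worst-case number of slots needed to come within a factor $1+\epsilon$ of the bound is $\Theta(T+k\log(T+1))$. A randomized polynomial-time algorithm achieves this delay. Without reciprocity, all $kT$ slots can be necessary. Under metric path loss, we obtain a constant-factor approximation of the minimum energy, with no deadline violation, whenever $T$ is at least a sufficiently large constant times $k\log(k+1)$.

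## I. Introduction

A wireless node can save energy by sending its packet over many short hops, provided there is time to do so. When several packets cross the network together, they also interfere. A transmitter must then either raise its power or wait, and waiting uses up the time that made the short hops possible.

We consider the time-slotted model of Baghaie, Hochbaum and Krishnamachari [1], in which $k$ messages must be delivered within $T$ slots using minimum total energy. They solve the case $k=1$ and show, by a reduction from graph coloring, that the general problem is hard to approximate. They also give two bounds on the optimum: a lower bound $LB(T)$ that ignores interference, and an upper bound that divides the slots among the flows. In their simulations, a heuristic that lets the flows overlap comes close to $LB(T)$, although no guarantee is proved.

We ask how much extra time makes $LB(T)$ nearly achievable. Multiplexing shows that $kT$ slots suffice. Since the gains are arbitrary, one might expect that some networks need them all.

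Earlier work does not, to our knowledge, answer this question. For arbitrary symmetric gains, even single-hop scheduling is as hard as graph coloring [1], [2]. For geometric gains, Chafekar et al. [3], Fanghänel et al. [4] and Kesselheim [5] give polylogarithmic approximations of the multihop latency. Their bounds rely on the geometry and multiply the hop count by polylogarithmic factors. Additive bounds are known in wired networks: packets can be scheduled in $O(\text{congestion}+\text{dilation})$ steps [6], and $k$ packets on shortest paths of at most $T$ hops need only $T+k-1$ steps [7], [8]. Wired packets, however, conflict only when they share an edge.

Our contributions are as follows. Constants may depend on the decoding threshold and on $\epsilon$, but not on the number of nodes or the range of the gains.

1. If the gains are reciprocal, all messages can be delivered in $O(T+k\log(T+1))$ slots, with each flow spending at most $1+\epsilon$ times its own interference-free optimum for deadline $T$ (Theorem VI.1). The same energy is achievable in $T+O(k\sqrt{T\log(T+1)})$ slots (Theorem V.1).
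2. The first bound is tight in the worst case for all $k$ and $T$, even if $1+\epsilon$ is replaced by any fixed factor. Without reciprocity, the worst case is exactly $kT$ (Theorems IV.1 and IV.2).
3. Under metric path loss with a fixed exponent $\alpha\ge1$, the problem of [1] has a constant-factor approximation when $T\ge Ck\log(k+1)$, and a $(1+\epsilon)$-approximation when $T\ge C_\epsilon k^2\log(k+1)$. Both meet the deadline (Theorem VII.1).

Our schedules use single paths, while our lower bounds allow cooperation. Reciprocity helps because a node that hears two distant parts of a route could also relay between them. An energy-efficient route therefore cannot be loud at any one node for long.

Section II states the model, and Section III bounds the interference caused by one flow. Section IV proves the lower bounds. Section V gives two simple schedules, and Section VI gives the order-optimal one. Section VII treats path loss, and Section VIII concludes.

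## II. Problem Formulation

The network has $n$ nodes and known, static gains $h_{uv}\in[0,1]$. It is *reciprocal* if $h_{uv}=h_{vu}$ for all $u,v$. Message $j\in\{1,\dots,k\}$ starts at $s_j$ and must reach $d_j\ne s_j$. Let $\theta>0$ be the decoding threshold and $N>0$ the noise, and choose the unit of power so that $\theta N=1$.

Let $p^j_{ut}\ge 0$ be the power with which node $u$ sends message $j$ in slot $t$. Node $v$ can decode that message in that slot if

$$\sum_u h_{uv}p^j_{ut}\ \ge\ 1+\theta\sum_{i\ne j}\sum_u h_{uv}p^i_{ut}. \tag{1}$$

Nodes keep the messages they have decoded and may send only messages they hold. In one slot, a node may send one message or decode one message, but not both. The energy of a schedule is the sum of its powers. We write $OPT(T)$ for the least energy that delivers all messages in $T$ slots.

Give the hop $(u,v)$ the cost $w_{uv}=1/h_{uv}$. Let $E_j=E_j(T)$, assumed finite, be the least cost of a path from $s_j$ to $d_j$ with at most $T$ hops. It is shown in [1] that $E_j$ is the optimal energy of flow $j$ alone, even with cooperation. Hence

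$$LB(T):=\sum_{j=1}^k E_j(T)\ \le\ OPT(T).$$

Logarithms are to base 2 unless written $\ln$. We use the following standard Chernoff bound. If $Y$ is a sum of independent variables in $[0,\beta]$ and $\mathbb EY\le t/6$, then

$$\Pr[Y\ge t]\le 2^{-t/\beta}. \tag{2}$$

## III. Interference Caused by a Single Flow

In this section we fix the routes and powers in a reciprocal network. Let $0<\epsilon\le1$ and set

$$\eta=\epsilon/3,\qquad \lambda_j=\eta E_j/T,\qquad \Lambda=\lceil(1+1/\eta)T\rceil\ge4 .$$

Flow $j$ measures hops by the rounded lengths $\ell_j(u,v)=\lceil w_{uv}/\lambda_j\rceil$, with $\ell_j(u,u)=0$. Its *route* $P_j$ is an $\ell_j$-shortest path from $s_j$ to $d_j$. In Section V-B only, we instead take a shortest path among those with at most $T$ hops. This section applies to both choices.

The path attaining $E_j$ has length at most $T/\eta+T$, and so does $P_j$. The hops of the routes are called *links*, and links of different flows are regarded as distinct. A link $e=(u_e,v_e)$ of $P_j$ has length $\ell(e)=\ell_j(u_e,v_e)$. It will be used exactly once, with power $(1+\eta)\lambda_j\ell(e)$. Flow $j$ therefore spends at most

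$$(1+\eta)\lambda_j(1+1/\eta)T=(1+\eta)^2E_j\le(1+\epsilon)E_j. \tag{3}$$

It remains to assign the links to slots. Let $y_v$ be the length of the route from its source to its node $v$. We say that $e$ *owns* the $\ell(e)$ integer *positions* $y_{u_e},\dots,y_{v_e}-1$. The *load* of $e\in P_j$ at a node $x$ is

$$a(e,x)=\frac{\ell(e)}{\ell(e)+\ell_j(u_e,x)}\in[0,1].$$

**Lemma III.1.** *For every flow $j$ and node $x$, $\sum_{e\in P_j}a(e,x)\le H:=6+4\ln(\Lambda+1)$.*

*Proof.* Let $z$ be a node of $P_j$ minimizing $\ell_j(z,x)$. Suppose $u$ is at least two hops from $z$ along $P_j$. Replacing the part between them by a detour through $x$ does not increase the hop count. By optimality and reciprocity,

$$|y_u-y_z|\le\ell_j(u,x)+\ell_j(z,x)\le2\ell_j(u,x).$$

This also holds for $u=z$, so it holds for the senders of all but two links. For each such link $e$ and each position $y$ that it owns, $1+|y-y_z|\le \ell(e)+2\ell_j(u_e,x)$. Hence $a(e,x)\le\sum_y 2/(1+|y-y_z|)$, summed over the positions owned by $e$. The sum over all positions is at most $4(1+\ln(\Lambda+1))$, and the two exceptional links add at most 2. ∎

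The *load on $f$ in a set $S$* of links is $\sum_{e\in S\setminus\{f\}}a(e,v_f)$. Put $\tau=\min\{1/3,\eta/(4\theta)\}$. Part (b) below is an algorithmic form of a partition lemma due to K. Ball (see [9]). The same weighting idea appears in [10], [11].

**Lemma III.2.** *(a) If every link has load at most $\tau$ in $S$, then $S$ can be served in one slot.*

*(b) If every link has load at most $A>0$ in $S$, then $S$ can be served in $\lceil6A/\tau\rceil$ slots, found in time polynomial in $|S|$ and $A/\tau$.*

*Proof.* (a) Take distinct $e,f\in S$ with $e\in P_i$, and let $m=\ell_i(u_e,v_f)$. Since $a(e,v_f)\le1/3$, we have $m\ge2\ell(e)\ge2$. Thus $v_f$ is not an endpoint of $e$. If the two links shared a sender, naming them so that $e$ is the costlier would give $m\le\ell(e)$. So the links of $S$ are node-disjoint.

Next, $w_{u_ev_f}\ge\lambda_i m/2$. The interference from $e$ at $v_f$ is therefore at most $2(1+\eta)\ell(e)/m\le4a(e,v_f)$. The signal at $v_f$ is at least $1+\eta\ge1+4\theta\tau$, so (1) holds.

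(b) Let $B_{fe}=a(e,v_f)$ for $e\neq f$, and $B_{ff}=0$. The row sums of $B$ are at most $A$. Hence $\pi=\sum_{m\ge0}(B^{\mathsf T}/2A)^m\mathbf 1$ satisfies

$$\pi\ge\mathbf 1,\qquad B^{\mathsf T}\pi\le2A\pi,\qquad \sum_f\pi_f\le2|S|.$$

Give the pair $\{e,f\}$ the weight $\pi_fB_{fe}+\pi_eB_{ef}$. The pairs containing $f$ weigh at most $3A\pi_f$ in total, and all pairs weigh at most $2A|S|$.

Partition $S$ arbitrarily into $\lceil6A/\tau\rceil$ classes. If $f$ has load above $\tau$ in its class, its weight to that class exceeds $\tau\pi_f$. Its weight to some other class is at most $\tau\pi_f/2$. Moving it there lowers the total weight inside classes by more than $\tau/2$. After at most $4A|S|/\tau$ moves, part (a) applies to every class. ∎

## IV. Impossibility Results

In this section we prove lower bounds for arbitrary schedules, including cooperative ones. Both examples use nodes $(j,y)$ with *lane* $1\le j\le k$ and *level* $0\le y\le T$, where $s_j=(j,0)$ and $d_j=(j,T)$.

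**Theorem IV.1.** *For all $k,T\ge1$ and $\rho\ge1$, there is a reciprocal network in which every schedule of energy at most $\rho\,LB(T)$ takes at least*

$$\max\left\{\frac T2,\ \frac{k\log(T+1)}{8+128\rho/\theta}\right\}\ \text{slots.}$$

*Proof.* Let $K=4\rho$. Consecutive nodes of a lane have cost 1. Every other pair of nodes, at levels $y$ and $y'$, has cost $K(1+|y-y'|)$. Then $LB(T)=kT$.

The *frontier* of a message is the highest level at which it is held. Suppose it rises by $\delta\ge 1$ in some slot. Call the rise *cheap* if the power spent on that message in that slot is less than $K\delta/2$. The other rises total at most $2\rho kT/K=kT/2$, so the cheap ones total at least $kT/2$.

In a cheap rise, let $v$ be a node that decodes at the new frontier. Senders other than the lane predecessor of $v$ deliver less than $1/2$ to it. The predecessor must therefore send the message with some power $p>1/2$. It follows that $\delta=1$ and that the signal at $v$ is less than $2p$. So there are at least $kT/2$ cheap rises, and some message has at least $T/2$ of them. This proves the first bound.

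Now suppose one slot contains $m$ cheap rises, to levels $y_1,\dots,y_m$, with predecessor powers $p_1,\dots,p_m$. By (1),

$$2p_a\ge\frac\theta K\sum_{b\ne a}\frac{p_b}{2+|y_a-y_b|}.$$

Divide by $p_a$, sum over $a$, and use $p_a/p_b+p_b/p_a\ge2$. Including the diagonal terms, we get

$$U:=\sum_{a,b}\frac1{2+|y_a-y_b|}\le m\left(\frac{8\rho}\theta+\frac12\right).$$

For $s=0,\dots,\lfloor\log T\rfloor$, cut $\{1,\dots,T\}$ into at most $2T/2^s$ intervals of at most $2^s$ levels. By Cauchy–Schwarz, at least $2^sm^2/(2T)$ ordered pairs $(a,b)$ share an interval. Count each such pair with weight $2^{-s}$. A pair at distance $d$ is counted only when $2^s\ge d+1$, so its total weight is at most $4/(2+d)$. Thus $4U\ge m^2\log(T+1)/(2T)$, and

$$m\le\frac{(4+64\rho/\theta)\,T}{\log(T+1)}.$$

Dividing $kT/2$ by this quantity proves the second bound. ∎

**Theorem IV.2.** *For all $k,T\ge1$ and $\rho\ge1$, there is a non-reciprocal network in which every schedule of energy at most $\rho\,LB(T)$ takes at least $kT$ slots.*

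*Proof.* Choose $0<\gamma<\min\{1,\theta/(\rho kT)\}$. The gain from $(j,y)$ to $(j,y+1)$ is $\gamma$. For $i<j$, the gain from each node of lane $i$ to each node of lane $j$ is 1. All other gains are zero.

A message that leaves its lane cannot return. It must therefore make all $T$ hops of that lane, in distinct slots, each with power at least $1/\gamma$. In particular, $LB(T)=kT/\gamma$. If hops of lanes $i<j$ shared a slot, the second would need power at least $\theta/\gamma^2>\rho\,LB(T)$. ∎

## V. Performance Bounds

In this section we combine Lemma III.1 with random initial delays, a technique from [6] that is also used in [3]–[5]. From now on the network is reciprocal, and $\epsilon$ and $\theta$ are fixed.

Each construction below succeeds with probability at least $1/2$, and success can be checked. Since $E_j(T)$ is constant for $T\ge n$, we may run it with $T\le n$. Repetition then gives expected polynomial time.

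### A. A Bound for Short Deadlines

Give each flow $j$ an independent uniform delay $\sigma_j\in\{0,\dots,W-1\}$, and put its $m$th link in *batch* $\sigma_j+m$. The batches are served in order. Given the batch of a link, its load is a sum of independent variables in $[0,1]$. By Lemma III.1, the mean is at most $kH/W$.

**Lemma V.1.** *If $\Lambda\le k$, the routes can be scheduled in $O(k\log\Lambda)$ slots.*

*Proof.* Take $R=\log(2k\Lambda)$ and $W=\lceil6kH/R\rceil$. There are at most $k\Lambda$ links, so by (2) all loads are at most $R$ with probability at least $1/2$. Lemma III.2 serves the batches in $O((W+\Lambda)R)=O(kH+\Lambda R)$ slots. Since $4\le\Lambda\le k$, we have $\Lambda R\le3\Lambda\log k\le3k\log\Lambda$. ∎

### B. A Bound for Long Deadlines

**Theorem V.1.** *In a reciprocal network, one can find in expected polynomial time a schedule of $T+O(k\sqrt{T\log(T+1)})$ slots in which each flow $j$ spends at most $(1+\epsilon)E_j(T)$.*

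*Proof.* Use the routes with at most $T$ hops, and take $W=\lceil k\sqrt{TH/\tau}\rceil$. Call a link *bad* if its load in its batch exceeds $\tau$. By Markov's inequality, the expected number of bad links is at most $k^2TH/(W\tau)\le W$. With probability at least $1/2$ there are at most $2W$ of them.

Serve the other links of each batch in one slot, followed by one slot for each bad link of that batch. This takes at most $T+3W$ slots, and (3) bounds the energy. ∎

## VI. A Polynomial-time Algorithm

In this section we match Theorem IV.1 for all $k$ and $T$.

**Theorem VI.1.** *Fix $\theta>0$ and $0<\epsilon\le1$. In a reciprocal network, one can find in expected polynomial time a schedule of $O(T+k\log(T+1))$ slots in which each flow $j$ follows a single path and spends at most $(1+\epsilon)E_j(T)$.*

By Lemma V.1 we may assume $k<\Lambda$. Set

$$g=\lceil3\sqrt{\log\Lambda}\,\rceil,\qquad L=g^2,$$

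so that $L=O(\log\Lambda)$, $L\ge18$ and $2^L\ge\Lambda^9$.

The algorithm works at three time scales. Random delays spread the flows over *frames*. A priority rule keeps the flows that move in one *round* apart. Further random choices divide the links of a round into batches. All of this is computed offline, so cancelled attempts cost no energy.

### Ordering

Number the flows so that $E_1\ge\dots\ge E_k$, which gives $\ell_1\le\dots\le\ell_k$. View each pair of nodes with positive gain as a line segment. Let $D_j$ be the shortest-path distance on the union of these segments when each segment $uv$ is scaled uniformly to length $\ell_j(u,v)$. Let $P_j(y)$ be the point at distance $y$ along $P_j$. Then

$$D_1\le D_2\le\dots\le D_k,\qquad D_j(P_j(y),P_j(y'))=|y-y'|. \tag{4}$$

A *route point* is a point $P_j(y)$ with $y$ an integer. There are at most $k(\Lambda+1)\le\Lambda^2$ of them.

A *$b$-block* is a set of $b$ consecutive integers starting at a multiple of $b$. Cut the positions of each route into $L$-blocks, called *cells*, and into $L^2$-blocks, called *legs*. The last cell and the last leg may be incomplete.

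### Frames

Let $W=\lceil306k/L\rceil$, and draw independent uniform delays $\sigma_j\in\{0,\dots,W-1\}$. Flow $j$ is to traverse its $m$th leg in frame $\sigma_j+m$. The number of frames is

$$F\le306k/L+\Lambda/L^2+1\le18\Lambda .$$

Fix a frame and a route point $x$. Let $\Delta_i(x)$ be the minimum of $D_i(P_i(y),x)$ over the positions $y$ in the current leg of flow $i$, or $\infty$ if the flow has no leg in this frame. Flow $i$ is *near* $x$ if $\Delta_i(x)\le21L^2$. Set $\psi_i(x)=1/L$ if it is near, and $\psi_i(x)=1/\Delta_i(x)$ otherwise.

**Lemma VI.1.** *For each frame and route point $x$, with probability at least $1-2^{-L}$,*

$$\sum_i\psi_i(x)\le1. \tag{5}$$

*Proof.* Fix $i$. By (4), any two positions within distance $21L^2$ of $x$ differ by at most $42L^2$. So at most 43 legs would make flow $i$ near $x$.

Let $y^*$ be a position closest to $x$. By (4), $D_i(P_i(y),x)\ge|y-y^*|/2$ for every position $y$. A leg $m$ places from the leg of $y^*$ is thus at distance at least $(m-1)L^2/2$ from $x$. If this distance also exceeds $21L^2$, it is at least $(m+1)L^2/4$.

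The values of $\psi_i(x)$, summed over all choices of the current leg, therefore total at most

$$43/L+8(1+\ln\Lambda)/L^2\le51/L.$$

Each leg is current with probability at most $1/W$, so the sum in (5) has mean at most $51k/(LW)\le1/6$. Its terms are independent and at most $1/L$. Now apply (2). ∎

From here on, fix delays for which (5) holds in every frame at every route point. In particular, at most $L$ flows are near any route point.

### Scheduling within a Frame

Give each link $e$ a *grain*

$$b=\begin{cases}1,&\ell(e)<2g,\\ g,&2g\le\ell(e)<2L,\\ L,&\ell(e)\ge2L.\end{cases}$$

Links of grain $L$ are *long*, and the others are *short*. A link of grain $b$ owns at least $\ell(e)/(3b)$ whole $b$-blocks. This is clear for $b=1$, and otherwise follows from $\lfloor z\rfloor-1\ge z/3$ for $z\ge2$.

A frame has $22L$ rounds. A flow is *active* while it has cells left in its current leg. Its *location* is $X_j=P_j(y)$, where $y$ is the first position of its next cell. Each round has three steps.

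1. Scan the active flows in increasing order of index. Flow $j$ is *blocked* by each already selected flow $i<j$ with $D_i(X_i,X_j)\le5L$. If no flow blocks it, it is *selected*.
2. Each selected flow takes the short links whose first position lies in its next cell. These links lie in the window of $3L$ positions that starts with that cell. Each such link, of grain $b$, independently picks a uniform $b$-block among those it wholly owns. If this is the $m$th $b$-block of the window, the link joins batch $(b,m)$ of the round.
3. Simultaneously *cancel* every flow that has a link whose load in its batch $(b,m)$ exceeds $18b$, and remove the links of these flows from the round. Every other selected flow *advances* past its next cell.

The construction fails if some flow is still active at the end of a frame.

After all frames have been processed, each long link independently picks a uniform cell among those it wholly owns. It joins the *long batch* of the round in which its flow advances past that cell.

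The batches of a round are served in the order in which their blocks start in the window, with the long batch last. The blocks chosen by the links of one flow are disjoint and ordered along its route. Hence every flow uses its links in the correct order.

**Lemma VI.2.** *Given all earlier rounds, a selected flow is cancelled with probability at most $L2^{-9g}$. Given all rounds, a long link has load above $18L$ in its batch with probability at most $2^{-18L}$.*

*Proof.* Fix a link $f$ of flow $j$, of grain $b$. Condition on its batch and put $x=v_f$. No other link of flow $j$ can join this batch. Each other flow $i$ has at most one link $e$ that can join it, and $e$ does so with probability at most $3b/\ell(e)$, independently over $i$. We claim that

$$\ell(e)+\ell_i(u_e,x)\ge\max\{L,\Delta_i(x)\}. \tag{6}$$

The left side is at least $\Delta_i(x)$ because $e$ owns a position of the current leg. It is clearly at least $L$ if $e$ is long. If the links are short, let $c=\min\{i,j\}$. Both flows are selected, so $D_c(X_i,X_j)>5L$. By (4), $D_c(u_e,X_i)<L$ and $D_c(x,X_j)<3L$. Thus $\ell_i(u_e,x)\ge D_c(u_e,x)>L$, which proves (6).

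It follows that $a(e,x)\le\ell(e)\psi_i(x)$. By (5), the load on $f$ has mean at most $3b$.

For short links, each term of the load is at most $2b/g$: it is at most $\ell(e)/L<2/g$ when $b=1$, and at most 1 when $b=g$. By (2), the load exceeds $18b$ with probability at most $2^{-9g}$. At most $L$ links start in a cell, which proves the first claim. For long links, each term is at most 1, and (2) proves the second. ∎

### Delay Analysis

It remains to show that $22L$ rounds suffice. One flow may block another many times, so we cannot simply count the flows. We adapt the idea of switching between packets on shortest paths, used for wired networks by Mansour and Patt-Shamir [8]. Here every route is shortest in a different metric, and the ordering in (4) is what makes the switches possible.

Fix a frame and a flow $j$ that starts it at location $z$. Call a round *spoiled* if some flow near $z$ is cancelled in it.

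**Lemma VI.3.** *If fewer than $L$ rounds are spoiled, flow $j$ completes its leg.*

*Proof.* Suppose $j$ is still active after round $Q=22L$. We assign to each round $t$ an *owner*, a flow that is active in that round. Let $Z(t)$ be the owner's location at the start of round $t$, and let $Z(0)=z$. We also maintain *prices* $q(0),\dots,q(Q-1)$.

Initially $j$ owns every round. Set $q(t)=L$ if $j$ advances in round $t$, and set all other prices to zero. The total price is at most $L^2$.

We process the flows $i=j-1,\dots,1$ in turn. Just before flow $i$ is processed, the following will hold:

- (i) in no round is the owner blocked by a flow of index greater than $i$;
- (ii) $q(t)\ge D_i(Z(t),Z(t+1))$ for $0\le t<Q$;
- (iii) $q(t)\ge L$ whenever $1\le t<Q$ and the owner advances in round $t$.

They hold initially, by the selection rule and (4).

If flow $i$ never blocks the owner, we change nothing. Otherwise, let $t_1\le t_2$ be the first and last rounds in which it does. We *switch* to $i$ by making it the owner of rounds $t_1,\dots,t_2$. It is active in all of them, since it is selected in round $t_2$.

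The switch moves each of $Z(t_1)$ and $Z(t_2)$ by at most $5L$ in $D_i$. Add $5L$ to $q(t_1-1)$, and also to $q(t_2)$ if $t_2<Q$. For $t_1\le t<t_2$, reset $q(t)$ to $L$ if flow $i$ advances in round $t$, and to zero otherwise. The three properties persist, because only flows of smaller index can block $i$, and the next metric is no larger than $D_i$.

Since $P_i$ is a shortest path, the reset prices sum to the $D_i$-distance between the new $Z(t_1)$ and $Z(t_2)$. By (ii) before the switch, this is at most $10L$ plus the sum of the prices they replace. Each switch therefore raises the total price by at most $20L$.

Suppose the $m$th switch, with $m\le L$, is to flow $i$. Property (ii) before that switch gives

$$\Delta_i(z)\le L^2+20(m-1)L+5L\le21L^2,$$

so $i$ is near $z$. Flow $j$ is also near $z$, and at most $L$ flows are. Hence there are at most $L-1$ switches, and every owner is near $z$.

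The final total price is at most $21L^2-20L$. By (iii), the owner advances in at most $21L$ rounds. Once flow 1 has been processed, the owner is never blocked. It is therefore cancelled in each of the remaining rounds, so at least $L$ rounds are spoiled. ∎

*Proof of Theorem VI.1.* By Lemma VI.2, each round is spoiled with conditional probability at most $L^22^{-9g}=g^42^{-9g}\le2^{-9}$. By Lemma VI.3, a given leg is left incomplete with probability at most

$$\binom{22L}{L}2^{-9L}\le(22\mathrm e/512)^L\le2^{-L}.$$

There are at most $18\Lambda^3$ instances of (5), at most $\Lambda^2$ legs and at most $\Lambda^2$ long links. The total failure probability is thus at most $20\Lambda^32^{-L}<1/2$.

On success, all loads in a batch of grain $b$ are at most $18b$, so Lemma III.2 serves it in $O(b)$ slots. A round has $3L$ batches of grain 1, $3g$ of grain $g$ and one of grain $L$. It therefore takes $O(L)$ slots, and the whole schedule takes

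$$O(FL^2)=O(kL+\Lambda+L^2)=O(T+k\log(T+1))$$

slots. The energy bound is (3). ∎

Since $T+1\le(k+1)(1+T/k)$, we have

$$k\log(T+1)\le k\log(k+1)+2T. \tag{7}$$

Thus, when $T\ge k\log(k+1)$, every reciprocal network admits a schedule of $O(T)$ slots with energy at most $(1+\epsilon)LB(T)$.

## VII. Performance under Path Loss

In this section we remove the deadline violation for geometric gains. Suppose $w_{uv}$ is proportional to $\operatorname{dist}(u,v)^\alpha$, where $\operatorname{dist}$ is any metric and $\alpha\ge1$. By the triangle inequality and convexity, merging at most $m$ consecutive hops into one multiplies their total cost by at most $m^{\alpha-1}$.

**Theorem VII.1.** *Fix $\theta>0$ and $\alpha\ge1$. Under metric path loss, one can find in expected polynomial time a schedule of at most $T$ slots whose energy is at most*

*(a) $C'\,LB(T)$, if $T\ge Ck\log(k+1)$;*

*(b) $(1+\epsilon)LB(T)$, for fixed $\epsilon>0$, if $T\ge C_\epsilon k^2\log(k+1)$.*

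*Here $C$ and $C'$ depend only on $\theta$ and $\alpha$, and $C_\epsilon$ depends also on $\epsilon$.*

*Proof.* (a) Apply Theorem VI.1 with $\epsilon=1$ and a deadline $T'$. By (7), it uses at most $A(3T'+k\log(k+1))$ slots, for some positive integer $A=A(\theta)$. Take $C=6A$ and $T'=\lfloor T/(6A)\rfloor$. The schedule then fits in $T$ slots, and $T'\ge T/(12A)$. Merging hops in groups of $12A$ gives $E_j(T')\le(12A)^{\alpha-1}E_j(T)$. So $C'=2(12A)^{\alpha-1}$ suffices.

(b) Let $0<\beta\le1/4$ and $T'=T-\lfloor\beta T\rfloor$. Suppose the path attaining $E_j(T)$ has $m>T'$ hops. It contains $\lfloor m/2\rfloor\ge T/4$ disjoint pairs of consecutive hops. The cheapest $m-T'\le\beta T$ of these pairs cost at most $4\beta E_j(T)$ in total. Merging them gives

$$E_j(T')\le(1+2^{\alpha+1}\beta)E_j(T).$$

Choose $\beta$ so that $(1+\beta)(1+2^{\alpha+1}\beta)\le1+\epsilon$. Apply Theorem V.1 with deadline $T'$ and accuracy $\beta$. Its $O(k\sqrt{T\log(T+1)})$ extra slots number at most $\lfloor\beta T\rfloor$ when $C_\epsilon$ is large enough. ∎

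Multiplexing has no such guarantee when $\alpha>1$. Take $w=\operatorname{dist}^\alpha$, and let each source be at distance $T$ from its destination, joined to it by $T$ unit hops. Then $LB(T)=kT$, while a flow given $t$ slots needs energy at least $T^\alpha/t^{\alpha-1}$. By convexity, every division of the $T$ slots among the flows costs at least $k^{\alpha-1}LB(T)$, however large $T$ is.

## VIII. Conclusion

We determined, up to constants depending on $\theta$ and $\epsilon$, the worst-case delay at which the interference-free energy bound of [1] can be met within a factor $1+\epsilon$. It is $\Theta(T+k\log(T+1))$ for reciprocal gains and $kT$ for general gains. Under metric path loss, this yields a constant-factor approximation once the deadline exceeds a constant times $k\log(k+1)$.

Two questions remain open. The first is whether the coefficient of $T$ in Theorem VI.1 can be reduced to 1, as it is in Theorem V.1. The second is whether the logarithm is needed for path loss in the plane, since the network of Theorem IV.1 is not of that form.
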